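\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\tilde O}
\allowdisplaybreaks

\begin{document}

\title{\bf Function-on-Scalar Quantile Regression under a Common Copula: Efficiency and Faster-than-Root-$n$ Estimation for Log-Concave Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Function-on-scalar quantile regression is often fitted one location at a time, so that the dependence within a curve enters only the standard errors. This article asks how much that dependence can add to estimation. We consider continuous curves, observed without noise on a sufficiently dense grid, whose conditional quantiles are linear at every level and whose copula is unknown but does not depend on the covariates. We adjust the pointwise regression quantiles using covariances between the covariates and estimated ranks. Under regularity conditions, the adjusted estimator has a Gaussian limit and is asymptotically never worse than the pointwise one, and it yields simultaneous bands for nondegenerate linear combinations. The main results hold when the copula is that of a log-concave process which is infinite-dimensional on every interval. We prove that the only infinitesimal pointwise deformations of such a process with finite Fisher information are shifts. Consequently, in a location-shift model with such errors, the slopes at any fixed quantile level are estimated at least as precisely as by least squares, and their differences between levels are estimated faster than root-$n$. If the covariates have a density and the model is not of location--scale form at a given location, all but one direction of the coefficient vector there is estimated faster than root-$n$. In both settings the estimator attains the semiparametric efficiency bound.
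\end{abstract}

\noindent{\it Keywords:} Functional response regression; Quantile regression; Copula; Semiparametric efficiency; Log-concave process; Varentropy.

\section{Introduction}
Function-on-scalar quantile regression (FQR) describes how scalar covariates act on the distribution of a response curve. It is of most value when an effect is confined to a tail, as when a protein is over-expressed in a minority of patients. The tails are also where regression quantiles tend to be least precise. If the conditional quantiles are linear at every level, the model can be written as
\begin{align}\label{model}
Y_i(t)=X_i'\beta(U_i(t),t),\qquad t\in\mathcal T=[0,1],\quad i=1,\dots,n,
\end{align}
where $X_i=(1,Z_i')'\in\mathbb R^d$, $x'\beta(u,t)$ is the $u$th conditional quantile at location $t$, and $U_i(t)$ is the conditional rank of subject $i$. At each single location the rank is uniform and independent of $X_i$. We assume that the \emph{whole rank process} $U_i$ is independent of $X_i$. The copula of the curve is then common to all covariate values, and we leave it unspecified. This covers the usual model $Y(t)=X'\theta(t)+W(t)$ with an error process independent of $X$, as well as its location--scale version. The curves are observed on a grid $\bm t=(t_1,\dots,t_T)$ that becomes dense as $n$ grows.

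Our starting point is the work of Liu, Li and Morris (2020). They fit a quantile regression at each grid point and interpolate, assuming neither a common copula nor linearity at more than one level. They obtain simultaneous bands and the minimax rate $T^{-2r}+n^{-1}$ in squared error for coefficient functions of smoothness $r$, and they ask whether modeling the dependence would give more accurate estimates. Zhou et al.\ (2023) develop limit theory and bands for a local linear estimator, and Zhang et al.\ (2022) combine FQR with a parametric copula. Copulas have also been used to improve quantile regression for longitudinal data (Wang, Feng and Dong, 2019) and spatial data (Chen and Tokdar, 2021). Efficiency theory is available for copula models of fixed dimension (Klaassen and Wellner, 1997; Chen, Fan and Tsyrennikov, 2006; Segers, van den Akker and Werker, 2014; Medovikov, Panchenko and Prokhorov, 2024). We know of no result that says how much can be gained from an entire curve, or whether the gain can be had without a model for the dependence.

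This paper addresses both questions. Methodologically, we subtract from the pointwise estimator its best linear prediction from covariances between functions of the covariates and functions of the estimated ranks. The prediction is learned from half-samples. This is an application of the generalized method of moments (Hansen, 1982), with regularization as in Carrasco and Florens (2000).

Theoretically, we find that the gain is large and can be computed explicitly. Suppose that $U$ is the rank process of a log-concave process $W$ that is infinite-dimensional on every interval. Gaussian copulas with Mat\'ern or squared exponential correlation are examples. Theorem~\ref{rigid} shows that such a process is \emph{rigid}: among infinitesimal deformations that act on each $W(t)$ separately, only shifts have finite Fisher information. Under our regularity conditions this has three consequences.
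\begin{itemize}
\item In the location-shift model with error $W$, the slope estimators at all quantile levels have the same influence function. They are at least as precise as least squares. For Gaussian errors the asymptotic variance of the pointwise slopes is divided by $1.57$ at the median, by $2.92$ at level $0.9$ and by $13.9$ at level $0.99$.
\item In the same model, differences of slopes between quantile levels are estimated with error $o_p(n^{-1/2})$. This remains true when the true differences are nonzero and tend to zero at any rate.
\item If $Z$ has a density and the model is not of location--scale form at $t$, the limit law of the $d$ coefficients at $t$ is concentrated on a line.
\end{itemize}
The estimator uses neither log-concavity nor the form of the model, and in these cases it attains the semiparametric efficiency bound.

Computationally, the procedure retains the distributed structure of Liu, Li and Morris (2020). All regressions are run location by location, and no $T\times T$ matrix is formed.

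Section~\ref{sec2} linearizes the rank covariances, and Section~\ref{sec3} states the rigidity theorem. Section~\ref{sec4} introduces the estimator and establishes its limit law and efficiency. Section~\ref{sec5} discusses limitations. All proofs are in the supplement that follows the references.

\textbf{Model and Notation.} Let $\mathcal X$ be the support of $X$. The model $\mathcal P$ consists of all laws of the form \eqref{model}, with this support, such that:
\begin{itemize}
\item $U$ is independent of $X$ and has continuous paths and uniform marginals;
\item $\beta$ is continuous on $(0,1)\times\mathcal T$;
\item $u\mapsto x'\beta(u,t)$ is strictly increasing for every $x\in\mathcal X$ and $t\in\mathcal T$.
\end{itemize}
Subjects are i.i.d.\ with law $P\in\mathcal P$. We write $\Pn$ for the empirical measure, $\Gn=\sqrt n(\Pn-P)$, and $\bar\zeta=\zeta-\E\zeta$. The norm of $L^2(P)$ is $\|\cdot\|_2$, and $L^2_0(U)$ is the space of centered square-integrable functions of $U$. Orthogonal projections are denoted by $\Pi$ and act on vectors coordinatewise. With $\dot\beta=\partial_u\beta$, put
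\begin{align*}
f(u,t,x)&=1/\{x'\dot\beta(u,t)\},& J(u,t)&=\E[XX'f(u,t,X)],\\
\eta_{u,t}&=u-\one\{U(t)\le u\},& \psi_{u,t}&=J(u,t)^{-1}X\eta_{u,t}.
\end{align*}
At a grid point $t$, the pointwise estimator $\hat\beta(u,t)$ is a measurable minimizer of $\sum_i\rho_u(Y_i(t)-X_i'b)$, where $\rho_u(y)=y(u-\one\{y\le0\})$. A family of variables is $\Ot(r_n)$ if, for all $\epsilon,q>0$, the supremum of their norms exceeds $n^\epsilon r_n$ with probability $O(n^{-q})$.

\section{Uniform Bahadur Representation for Rank Covariances}\label{sec2}
We begin with the statistics that carry the information in the common copula. The following assumptions are used.
\begin{itemize}
\item[(A1)] $X$ is bounded and $\E[XX']$ is nonsingular.
\item[(A2)] $\dot\beta$ is continuous on $(0,1)\times\mathcal T$ and locally Lipschitz in $u$. There are constants $C,\kappa>0$ such that, for all $x\in\mathcal X$, all $t$ and almost all $u$,
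\[
x'\dot\beta(u,t)\ge C^{-1}\{u(1-u)\}^{\kappa},\qquad \|\dot\beta(u,t)\|+\|\partial_u\dot\beta(u,t)\|\le C\{u(1-u)\}^{-\kappa}.
\]
\item[(A3)] The grid $0=t_1<\dots<t_T=1$ has mesh $\delta_T\to0$, and $T\le n^C$ for some constant $C$.
\end{itemize}

\textit{Remark 1.} Assumption (A2) permits unbounded responses with Gaussian, exponential or polynomial tails. The upper bound on $T$ is harmless, since a finer grid can be thinned.

Let $\mathcal G$ be the set of variables
\[
g(U)=G(U(s_1),\dots,U(s_N)),\qquad G(u_1,\dots,u_N)=\prod_{j=1}^N\varphi_j(u_j),
\]
where $N\ge1$, $s_j\in\mathcal T$, and each $\varphi_j$ is smooth on $[0,1]$ and constant near both endpoints. We write $\partial_jg(U)$ for $\partial_jG$ evaluated at $(U(s_1),\dots,U(s_N))$. For bounded $a$ we have $\Cov(a(X),g(U))=0$. When the ranks are estimated, the sample version of this covariance has influence function
\begin{align}\label{m}
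m_{a,g}=\bar a(X)\bar g(U)-\sum_{j=1}^N\tilde\E\Big[\bar a(\tilde X)\,\partial_jg(\tilde U)\,f(\tilde U(s_j),s_j,\tilde X)\,\tilde X'\psi_{\tilde U(s_j),s_j}\Big].
\end{align}
Here $\tilde\E$ integrates over an independent copy $(\tilde X,\tilde U)$, and $\psi$ is evaluated at $(X,U)$. Let $\mathcal M$ be the closed linear span of all $m_{a,g}$.

We use a fixed countable list of such covariances. Choose a countable family of factors such that every admissible $\varphi$ is a $C^1$ limit of members whose derivatives are supported in one compact subset of $(0,1)$. List as $(a_k,g_k)_{k\ge1}$ all pairs in which $a(x)$ is $\cos(\omega'x)$ or $\sin(\omega'x)$ with $\omega\in\mathbb Q^d$, and $g$ has rational locations and factors from this family. After rescaling and repeating entries, we may assume that $G_k$ has at most $k$ factors, that $G_k$ and its partial derivatives of orders one and two are bounded by $1$, and that each factor has derivative supported in $[1/(k+3),1-1/(k+3)]$.

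Let $K=K_n\to\infty$ with $\log K=o(\log n)$, and let $\varepsilon_n=1/(2K+6)$. Following Chernozhukov, Fern\'andez-Val and Galichon (2010), estimate the ranks at the grid points by
\[
\hat U_i(t)=\varepsilon_n+\int_{\varepsilon_n}^{1-\varepsilon_n}\one\{X_i'\hat\beta(u,t)\le Y_i(t)\}\,du .
\]
Let $g_{k,n}$ be $g_k$ with each location moved to a nearest grid point, and put $m_{k,n}=m_{a_k,g_{k,n}}$. Let $\hat C\in\mathbb R^K$ have as its $k$th entry the sample covariance of $a_k(X_i)$ and $g_{k,n}(\hat U_i)$.

\begin{theorem}[Uniform Bahadur Representation]\label{bahadur}
Under (A1)--(A3), uniformly over $t\in\bm t$, $u\in[\varepsilon_n,1-\varepsilon_n]$ and $k\le K$,
\begin{align}
\hat\beta(u,t)-\beta(u,t)&=\Pn\psi_{u,t}+\Ot(n^{-3/4}),\label{b1}\\
\hat C_k&=\Pn m_{k,n}+\Ot(n^{-3/4}).\label{b2}
\end{align}
\end{theorem}

\textit{Remark 2.} Expansion \eqref{b1} is of a familiar kind; compare Liu, Li and Morris (2020) and Belloni et al.\ (2019). We include its proof because the levels approach $0$ and $1$.

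\section{Rigidity of Log-Concave Processes}\label{sec3}
The value of the rank covariances depends on the size of $\mathcal M$. The result of this section, which is the core of the paper, will determine it under the following condition.
\begin{itemize}
\item[(A4)] $U(t)=F_t(W(t))$, where $W$ has continuous paths and log-concave finite-dimensional distributions, $\Var W(t)>0$ for all $t$, and $F_t$ is the distribution function of $W(t)$. For every nonempty open interval $I\subset\mathcal T$, the variables $\{\bar W(t):t\in I\}$ span an infinite-dimensional space.
\end{itemize}
Write $p_t$ for the density of $W(t)$, and set $I_t=p_t\circ F_t^{-1}$.

\textit{Remark 3.} Assumption (A4) concerns only the copula, and the marginal laws of $Y$ need not be log-concave. It holds for every continuous Gaussian process whose covariance matrices at distinct points are nonsingular. It also holds for uniformly convergent series with independent log-concave scores, such as Laplace, logistic or uniform ones, provided the variance and dimension conditions are met. The paths may be rough or analytic.

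For $S\in L_0^2(U)$ put $v^S(u,t)=\E[S\eta_{u,t}]$. We call $S$ a \emph{pointwise score} if
\begin{align}\label{pw}
\E[Sg(U)]=\sum_j\E\big[\partial_jg(U)\,v^S(U(s_j),s_j)\big]\qquad\text{for all }g\in\mathcal G.
\end{align}
This says that $S$ is the score of the infinitesimal deformation $U(t)\mapsto U(t)+\lambda v^S(U(t),t)$. We call $S$ a \emph{shift score with direction} $A:\mathcal T\to\mathbb R$ if
\begin{align}\label{sh}
\E[S\,G(W(s_1),\dots,W(s_N))]=\sum_jA(s_j)\,\E[\partial_jG(W(s_1),\dots,W(s_N))]
\end{align}
for all locations and all bounded $C^1$ functions $G$ with bounded derivatives. Shift scores are, up to sign, the square-integrable logarithmic derivatives of the law of $W$ (Bogachev, 2010). Truncating $G(w)=w$ shows that $A(t)=\E[SW(t)]$. The shift scores therefore form a closed subspace $\mathcal S_W$, and we put
\[
W^*(t)=\Pi_{\mathcal S_W}W(t).
\]
If $W$ is Gaussian, Stein's identity gives $\bar W(t)\in\mathcal S_W$, so that $W^*=\bar W$.

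\begin{theorem}[Rigidity]\label{rigid}
Under (A4), $S\in L^2_0(U)$ is a pointwise score if and only if it is a shift score. In that case $v^S(u,t)=\E[SW(t)]\,I_t(u)$.
\end{theorem}

\textit{Remark 4.} For a single random variable, every centered square-integrable function is a pointwise score, so the theorem is specific to processes. The idea is that a deformation with slope $1+\lambda$ at $N$ nearby locations changes the log-density by about $N\lambda$, whereas the log-density of a log-concave vector has standard deviation at most $\sqrt N$. A classical special case is that an infinite-dimensional Gaussian measure is singular with respect to its rescalings, a fact that underlies infill asymptotics (Stein, 1999).

\section{Asymptotic Properties of the Adjusted Estimator}\label{sec4}
\subsection{Rank-Adjusted Estimator}
Fix a level $\tau\in(0,1)$, and let $n^{c}\le B\le n^{C}$ for constants $c,C>0$. Draw independent random signs $e_{ib}$, $i\le n$, $b\le B$. Recompute $\hat\beta$ and $\hat C$ on each half-sample $\{i:e_{ib}=1\}$, and denote the results by $\hat\beta^{b}$ and $\hat C^{b}$. For $t\in\bm t$ let
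\[
D_b(t)=\sqrt n\{\hat\beta^{b}(\tau,t)-\hat\beta(\tau,t)\},\qquad M_b=\sqrt n(\hat C^{b}-\hat C),
\]
and define
\begin{align}
\hat\Gamma(t)&=\Big(\frac1B\sum_bD_b(t)M_b'\Big)\Big(\frac1B\sum_bM_bM_b'+\frac1K\,\mathrm{Id}\Big)^{-1},\nonumber\\
\hat\beta^*(\tau,t)&=\hat\beta(\tau,t)-\hat\Gamma(t)\hat C.\label{est}
\end{align}
Extend $\hat\beta^*(\tau,\cdot)$ to $\mathcal T$ by linear interpolation, and let $\tilde\beta(\tau,\cdot)$ be the linear interpolant of the true grid values. We need one further assumption.
\begin{itemize}
\item[(A5)] There are $C,\nu>0$ such that $P\{\min_{[s,t]}U\le\tau<\max_{[s,t]}U\}\le C(t-s)^\nu$ for all $s<t$.
\end{itemize}
With $\nu=1$ this is the zero-crossing condition of Liu, Li and Morris (2020). Smaller values of $\nu$ allow rough paths. Define
\[
\psi^*_{\tau,t}=\psi_{\tau,t}-\Pi_{\mathcal M}\psi_{\tau,t}.
\]

\begin{theorem}[Weak Convergence]\label{weak}
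Suppose (A1)--(A3) and (A5) hold.
\begin{itemize}
\item[(i)] For each $t$, $\sqrt n(\hat\beta^*-\tilde\beta)(\tau,t)=\Gn\psi^*_{\tau,t}+o_p(1)$.
\item[(ii)] $\sqrt n(\hat\beta^*-\tilde\beta)(\tau,\cdot)\rightsquigarrow\mathbb G^*$ in $C(\mathcal T)^d$, where $\mathbb G^*$ is centered Gaussian with covariance $\E[\psi^*_{\tau,s}\psi^{*\prime}_{\tau,t}]$.
\item[(iii)] Keep the law of $(X,U)$ fixed, and let the data be generated with coefficient functions $\beta_n$ that satisfy (A2) with fixed constants and $\dot\beta_n\to\dot\beta$ locally uniformly. For any $t$, any finitely many levels $\tau_r$ and any vectors $\bm c_r$,
\[
\sqrt n\sum_r\bm c_r'(\hat\beta^*-\tilde\beta_n)(\tau_r,t)=\Gn\zeta_n+o_p(1),\quad\text{where}\quad\limsup_n\|\zeta_n\|_2\le\Big\|\sum_r\bm c_r'\psi^*_{\tau_r,t}\Big\|_2 .
\]
\end{itemize}
\end{theorem}

\textit{Remark 5.} Log-concavity is not assumed here. Since $\psi^*_{\tau,t}\perp\mathcal M$, the limit of the pointwise estimator is distributed as $\mathbb G^*$ plus an independent Gaussian process. The adjustment therefore never increases the asymptotic variance. Part (iii) shows that the gain persists when the coefficient functions vary in shrinking neighborhoods of any size, so it is not superefficiency of the Hodges type.

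For $\bm c\in\mathbb R^d$, let $\hat z_\alpha$ be the empirical $(1-\alpha)$-quantile over $b$ of $\max_{t\in\bm t}|\bm c'\{D_b(t)-\hat\Gamma(t)M_b\}|$.

\begin{theorem}[Simultaneous Confidence Band]\label{band}
Suppose (A1)--(A3) and (A5) hold, $\bm c'\mathbb G^*$ is not identically zero, and
\begin{align}\label{dense}
\sup_t\|\tilde\beta(\tau,t)-\beta(\tau,t)\|=o(n^{-1/2}).
\end{align}
Then the band $\bm c'\hat\beta^*(\tau,t)\pm\hat z_\alpha/\sqrt n$ covers $\bm c'\beta(\tau,t)$ at all $t\in\mathcal T$ with probability tending to $1-\alpha$.
\end{theorem}

Condition \eqref{dense} holds, for instance, if $\beta(\tau,\cdot)$ is Lipschitz and $\delta_T=o(n^{-1/2})$.

\subsection{Efficiency Bound and Faster-than-Root-$n$ Estimation}
We now compute $\psi^*$ under (A4). Let
\[
\mathcal H=\{S\in L^2(P):\E[S\mid X]=\E[S\mid U]=0\}.
\]
Lemma~\ref{lemM} shows that $\mathcal M\subset\mathcal H$. Let $\mathcal S$ be the orthogonal complement of $\mathcal M$ in $\mathcal H$. Three cases are of particular interest.
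\begin{itemize}
\item[(a)] \emph{Location--scale.} $Y(t)=X'\theta(t)+X'\sigma(t)\,W(t)$, with $W$ as in (A4), $\theta$ and $\sigma$ continuous, and $x'\sigma(t)>0$ on $\mathcal X$. The \emph{location-shift} case is $x'\sigma(t)\equiv1$.
\item[(b)] \emph{Comparison of groups.} $X$ takes exactly $d$ values, and every $W(t)$ has support $\mathbb R$.
\item[(c)] \emph{Changing shape at $t$.} The vectors $\dot\beta(u,t)$, $0<u<1$, are not all proportional, and no nonzero polynomial of degree at most two vanishes on the support of $Z$.
\end{itemize}
The first condition in (c) says that the model is not of location--scale form at $t$. The second holds if $Z$ has a density.

\begin{theorem}[Influence Function]\label{form}
Under (A1), (A2) and (A4),
\begin{align}\label{eif}
\psi^*_{\tau,t}=\dot\beta(\tau,t)\,\eta_{\tau,t}+I_t(\tau)\,J(\tau,t)^{-1}\,\Pi_{\mathcal S}\{\bar XW^*(t)\}.
\end{align}
\begin{itemize}
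\item[(i)] In the location-shift case and in case (b), $\Pi_{\mathcal S}$ can be omitted from \eqref{eif}.
\item[(ii)] In the location-shift case, the slope coordinates of $\psi^*_{\tau,t}$ equal
\[
\Var(Z)^{-1}\bar Z\,W^*(t)\qquad\text{for every }\tau.
\]
\item[(iii)] In case (c), $\psi^*_{\tau,t}=\dot\beta(\tau,t)\,\eta_{\tau,t}$.
\end{itemize}
\end{theorem}

The least squares slopes have influence function $\Var(Z)^{-1}\bar Z\bar W(t)$, and $\|W^*(t)\|_2\le\|\bar W(t)\|_2$. So in the location-shift case, under the assumptions of Theorems~\ref{weak} and~\ref{form}, the adjusted slopes at any fixed level are at least as precise as least squares. For Gaussian $W$ the two are asymptotically equivalent, and the asymptotic variance of the pointwise slopes is larger by the factor $\tau(1-\tau)/\phi(\Phi^{-1}(\tau))^2$. This gives the figures quoted in the introduction. Moreover, by Theorem~\ref{weak}, the difference between the adjusted slopes at two levels satisfying (A5) is $o_p(n^{-1/2})$ uniformly in $t$.

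In case (c), under \eqref{dense},
\[
\bm c'\{\hat\beta^*(\tau,t)-\beta(\tau,t)\}=o_p(n^{-1/2})\qquad\text{whenever }\bm c'\dot\beta(\tau,t)=0.
\]
The fitted $\tau$th quantile at any $x$ then has asymptotic variance $\tau(1-\tau)/f(\tau,t,x)^2$. This is the variance of a sample quantile computed from $n$ subjects who all have covariate value $x$.

Our last result shows that these limits cannot be improved. By a \emph{path} we mean a family $P_\lambda\in\mathcal P$ of laws of $X$ and the entire curve $Y$, with $P_0=P$, that is differentiable in quadratic mean at $\lambda=0$. Regularity of an estimator refers to all such paths.

\begin{theorem}[Semiparametric Efficiency]\label{eff}
Suppose (A1) and (A2) hold, and fix $\tau$ and $t$.
\begin{itemize}
\item[(i)] Along every path with score $S$ we have $S\perp\mathcal M$ and
\[
\beta_\lambda(\tau,t)=\beta(\tau,t)+\lambda\E[\psi^*_{\tau,t}S]+o(\lambda).
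\]
If (A3), (A5) and \eqref{dense} also hold, then $\hat\beta^*(\tau,t)$ is regular.
\item[(ii)] Suppose (A4) and one of (a), (b), (c) hold. The limit law of any regular estimator of $\beta(\tau,t)$, even one based on the entire curves, is a convolution of $N(0,\E[\psi^*_{\tau,t}\psi^{*\prime}_{\tau,t}])$ with another distribution.
\end{itemize}
\end{theorem}

\textit{Remark 6.} For the slopes in the location-shift case, the proof of (ii) needs only paths that remain location-shift models with the same error law. Thus knowing both the form of the model and the law of $W$ would not lower the bound. The estimator is adaptive in the sense of Bickel (1982).

\section{Discussion}\label{sec5}
The minimax rate of Liu, Li and Morris (2020) is a worst case over residual processes, including curves that are constant in $t$. Such curves carry no more information than a scalar response. Our results show that genuinely infinite-dimensional curves behave differently. Under a common copula satisfying (A4), the only first-order uncertainty about how covariates act at a location is a shift on the scale of $W$. The pointwise regression quantiles at a single level do not exploit this.

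The assumptions are stronger than those needed for pointwise fitting. Some link between covariate values is unavoidable: without one, a comparison of groups is a nonparametric problem in which sample quantiles are already efficient. If the copula does depend on $X$, the adjusted estimator can be inconsistent. Measurement errors that are independent across grid points are also excluded.

Several questions remain open. We give no rate beyond $o_p(n^{-1/2})$ in the degenerate directions, and Theorem~\ref{band} does not cover a linear combination whose limit vanishes identically. The convergence is not claimed to be uniform over copulas. Outside cases (a)--(c) we do not prove that $\psi^*$ is efficient. Finally, the results are asymptotic, and the practical choice of the test functions and of $K$ calls for numerical study.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
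Arcones, M. A. and Gin\'e, E. (1993). Limit theorems for $U$-processes. \emph{Ann. Probab.} 21, 1494--1542.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213, 4--29.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Bobkov, S. and Madiman, M. (2011). Concentration of the information in data with log-concave distributions. \emph{Ann. Probab.} 39, 1528--1543.

Bogachev, V. I. (2010). \emph{Differentiable Measures and the Malliavin Calculus}. American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{J. Amer. Statist. Assoc.} 101, 1228--1240.

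Chen, X. and Tokdar, S. T. (2021). Joint quantile regression for spatial data. \emph{J. R. Stat. Soc. B} 83, 826--852.

Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}. arXiv:1508.04093.

Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 503--522.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.

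Liu, Y., Li, M. and Morris, J. S. (2020). Scalable function-on-scalar quantile regression for densely sampled functional data. arXiv:2002.03355.

Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \emph{Ann. Statist.} 42, 1911--1940.

Stein, M. L. (1999). \emph{Interpolation of Spatial Data}. Springer.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, H. J., Feng, X. and Dong, C. (2019). Copula-based quantile regression for longitudinal data. \emph{Statist. Sinica} 29, 245--264.

Zhang, Z., Wang, X., Kong, L. and Zhu, H. (2022). High-dimensional spatial quantile function-on-scalar regression. \emph{J. Amer. Statist. Assoc.} 117, 1563--1578.

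Zhou, X., Kong, D., Kashlak, A. B., Kong, L., Karunamuni, R. and Zhu, H. (2023). Functional response quantile regression model. \emph{Statist. Sinica} 33, 2643--2667.
\par}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Statement of Lemmas}
Write $u_\wedge=\min(u,1-u)$. Under (A4), let $D_t$ be the interior of the support of $W(t)$.

\begin{lemma}\label{lemM}
Assume (A1) and (A2). Then $J(u,t)^{-1}\E X=\dot\beta(u,t)$ and $\mathcal M\subset\mathcal H$. The map $(u,t)\mapsto\psi_{u,t}$ is continuous into $L^2(P)$. The variables $m_k=m_{a_k,g_k}$ span a dense subspace of $\mathcal M$. Under (A3), $m_{k,n}\to m_k$ in $L^2(P)$ for each $k$.
\end{lemma}

\begin{lemma}\label{lemI}
Assume (A4). Then $I_t$ is positive and concave on $(0,1)$, and $|I_t'(u)|\le I_t(u)/u_\wedge$ almost everywhere. As $s\to t$, $I_s\to I_t$ locally uniformly and $I_s'\to I_t'$ almost everywhere. Moreover, $t\mapsto W(t)$ is continuous into $L^2(P)$.
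\end{lemma}

\begin{lemma}[Fradelizi, Madiman and Wang, 2016, Theorem 2.3]\label{lemV}
If a random vector $\bm W$ in $\mathbb R^N$ has a log-concave density $e^{-V}$, then $\Var V(\bm W)\le N$.
\end{lemma}

This inequality is due to V.~H. Nguyen and L.~Wang, and sharpens a result of Bobkov and Madiman (2011).

\begin{lemma}\label{lemD}
Assume (A4), and let $S$ be a shift score with direction $A$. Then $A$ is continuous. The laws $\mu_\lambda$ of $W+\lambda A$ are differentiable in quadratic mean at $0$ with score $S$, and
\[
\int\big(\sqrt{d\mu_\lambda}-\sqrt{d\mu_0}\big)^2\le\lambda^2\|S\|_2^2/4 .
\]
\end{lemma}

\section{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{bahadur}]
Let $\mathcal U_n=[\varepsilon_n,1-\varepsilon_n]$. By (A1) and (A2), on $[\varepsilon_n/2,1-\varepsilon_n/2]$ the quantities $f^{\pm1}$, $\|J^{\pm1}\|$ and their Lipschitz constants in $u$ are at most $n^{o(1)}$. All bounds below are uniform over $u\in\mathcal U_n$, $t\in\bm t$, $i\le n$ and $k\le K$.

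\textit{Step 1: regression quantiles.} Let $\Psi_n(b)=\Pn[X(\one\{Y(t)\le X'b\}-u)]$, and let $\Psi(b)$ be its mean. Write $\beta=\beta(u,t)$ and $J=J(u,t)$. For $\|b-\beta\|\le n^{-1/4}$,
\begin{align}\label{taylor}
\|\Psi(b)-J(b-\beta)\|\le n^{o(1)}\|b-\beta\|^2 .
\end{align}
For each $t$, the functions involved form a bounded class of VC type, with characteristics that do not depend on $t$. For such a class with variances at most $p$, the supremum of $|\Pn-P|$ is at most $C_q(\sqrt{p\log n/n}+\log n/n)$ with probability $1-O(n^{-q})$ (Gin\'e and Guillou, 2001). A union bound over the grid gives $\Psi_n-\Psi=\Ot(n^{-1/2})$. It also shows that the increments of $\Psi_n-\Psi$ between points whose indicators differ with probability at most $p$ are $\Ot(\sqrt{p/n}+1/n)$.

Almost surely, no hyperplane fits more than $d$ observations exactly. The subgradient condition therefore gives $\|\Psi_n(\hat\beta)\|\le C/n$. Suppose $\|\hat\beta-\beta\|>r=n^{-1/2+\epsilon}$, with $\epsilon$ small, and let $e$ be the unit vector in the direction of $\hat\beta-\beta$. Since $\Psi_n$ is a monotone map,
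\[
C/n\ge e'\Psi_n(\hat\beta)\ge e'\Psi_n(\beta+re)\ge n^{-o(1)}r-n^{o(1)}r^2-\Ot(n^{-1/2}).
\]
This is impossible outside an event of probability $O(n^{-q})$. Hence $\hat\beta-\beta=\Ot(n^{-1/2})$. The increment bound and \eqref{taylor} now give
\[
\Psi_n(\hat\beta)=\Psi_n(\beta)+J(\hat\beta-\beta)+\Ot(n^{-3/4}).
\]
As $\Psi_n(\beta)=-J\Pn\psi_{u,t}$, this proves \eqref{b1}. The same bounds give $\Pn\psi_{u,t}=\Ot(n^{-1/2})$ and, for $p\ge 1/n$,
\begin{align}\label{osc}
\sup_{|u-u'|\le p}\|\Pn(\psi_{u,t}-\psi_{u',t})\|=\Ot(\sqrt{p/n}).
\end{align}

\textit{Step 2: ranks.} We suppress $t$. The integrand in the definition of $\hat U_i$ is the indicator of
\begin{align}\label{ind}
X_i'\{\beta(u)-\beta(U_i)\}+X_i'\{\hat\beta(u)-\beta(u)\}\le0 .
\end{align}
By monotonicity and (A2), it agrees with $\one\{u\le U_i\}$ except in a window of length $\Ot(n^{-1/2})$ around $U_i$. Thus $\hat U_i$ is within $\Ot(n^{-1/2})$ of the point of $\mathcal U_n$ nearest to $U_i$.

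Suppose $U_i\in[2\varepsilon_n,1-2\varepsilon_n]$. Inside the window, \eqref{b1} and \eqref{osc} show that the left side of \eqref{ind} equals
\[
(u-U_i)/f(U_i,t,X_i)+X_i'\Pn\psi_{U_i,t}+\Ot(n^{-3/4}).
\]
Here $\Pn\psi_{U_i,t}$ means $\Pn\psi_{u,t}$ evaluated at $u=U_i$. Therefore
\begin{align}\label{rank}
\hat U_i-U_i=-f(U_i,t,X_i)X_i'\Pn\psi_{U_i,t}+\Ot(n^{-3/4}).
\end{align}

\textit{Step 3: covariances.} Write $a=a_k$ and $g=g_{k,n}$. Neither $g$ nor its derivatives change when the ranks are projected onto $\mathcal U_n$. Also, $\partial_jg$ vanishes unless $U(s_j)\in[2\varepsilon_n,1-2\varepsilon_n]$. Taylor's formula and \eqref{rank} give
\[
\hat C_k=\Pn[\bar a\bar g]-\frac1{n^2}\sum_{i,l}H(i,l)+\Ot(n^{-3/4}),
\]
where
\[
H(i,l)=\sum_j\bar a(X_i)\,\partial_jg(U_i)\,f(U_i(s_j),s_j,X_i)\,X_i'\psi_{U_i(s_j),s_j}(X_l,U_l).
\]
The kernel $H$ is bounded by $n^{o(1)}$ and is centered in its second argument. Its mean over the first argument is the sum in \eqref{m}. After subtracting this mean, the kernel is completely degenerate. By the exponential inequality for bounded degenerate $U$-statistics (Arcones and Gin\'e, 1993, Proposition 2.3), its average is $\Ot(1/n)$, and so is the contribution of the diagonal. This proves \eqref{b2}.
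\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
Write $v_t=v^S(\cdot,t)$. Suppose first that $S$ is a shift score with direction $A$. In \eqref{sh} take $N=1$ and let $G$ approach $\one\{\cdot>F_t^{-1}(u)\}$. This gives $v_t=A(t)I_t$, and \eqref{pw} follows from \eqref{sh} by the chain rule.

Now let $S$ be a pointwise score.

\textit{Step 1: the slope of the deformation.} We have $v_t(0)=v_t(1)=0$ and $v_t'(u)=-\E[S\mid U(t)=u]$. Hence $|v_t|\le\|S\|_2$. Hardy's inequality on each half of $(0,1)$ gives
\begin{align}\label{hardy}
\int_0^1\{v_t(u)/u_\wedge\}^2\,du\le4\|S\|_2^2 .
\end{align}
On $D_t$ define $b_t(w)=v_t(F_t(w))/p_t(w)$. This function is locally absolutely continuous, and with $u=F_t(w)$,
\[
b_t'(w)=v_t'(u)-v_t(u)I_t'(u)/I_t(u).
\]
By \eqref{hardy} and Lemma~\ref{lemI},
\begin{align}\label{bprime}
\|b_t'(W(t))\|_2\le3\|S\|_2 .
\end{align}
Fix $\chi\in C_c^\infty(0,1)$ and put
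\[
\Lambda(t)=\E[\chi(U(t))\,b_t'(W(t))]=-\E[S\chi(U(t))]-\int_0^1\chi\, v_t\,I_t'/I_t\,du .
\]
By Lemma~\ref{lemI} and dominated convergence, $\Lambda$ is continuous. We shall show that $\Lambda\equiv0$.

\textit{Step 2: integration by parts.} Fix $t$ and $N$. By (A4) we can choose $s_1=t$ and $s_2,\dots,s_N$ arbitrarily close to $t$ so that $\bm W=(W(s_j))_{j\le N}$ has a nonsingular covariance matrix. Then $\bm W$ has a density $e^{-V}$ with $V$ convex (Borell, 1974). Let $\Omega$ be the interior of its support, so that $\Omega\subset D=\prod_jD_{s_j}$. Put $\mathcal LG(w)=\sum_jb_{s_j}(w_j)\,\partial_jG(w)$.

After a change of variables, \eqref{pw} states that
\begin{align}\label{ibp}
\E[S\,G(\bm W)]=\E[\mathcal LG(\bm W)]
\end{align}
for product functions $G$. Linear combinations of products approximate any $G\in C_c^1(D)$ in $C^1$, with supports in a common compact set. By mollification, \eqref{ibp} then extends to all Lipschitz $G$ with compact support in $D$. The function $V$ is locally Lipschitz on $\Omega$. Taking $G\in C_c^\infty(\Omega)$ and integrating by parts, we obtain
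\begin{align}\label{div}
\mathcal LV(\bm W)=\E[S\mid\bm W]+\sum_jb_{s_j}'(W(s_j))\qquad\text{a.s.}
\end{align}
In particular $\mathcal LV(\bm W)\in L^2(P)$.

\textit{Step 3: the log-density as a test function.} Write $\chi$ for $\chi(U(t))$ and $\bar V$ for $V(\bm W)-\E V(\bm W)$. We claim that
\begin{align}\label{key}
\E[S\chi\bar V]=\E[\chi\,\mathcal LV]+\E[\bar V\chi'(U(t))\,v_t(U(t))].
\end{align}
This is \eqref{ibp} for $G=\chi\bar V$, and we justify it by two approximations.

Let $V_k(w)=\inf_y\{V(y)+k\|w-y\|\}$. This function is $k$-Lipschitz, and $-\infty<\inf V\le V_k\le V$. At almost every $w\in\Omega$, both $V_k=V$ and $\nabla V_k=\nabla V$ hold whenever $k\ge\|\nabla V(w)\|$. Consequently $\|\nabla V_k\|\le\|\nabla V\|$ almost everywhere on $\Omega$. Moreover $\E\|\nabla V(\bm W)\|<\infty$, because $e^{-V}$ is unimodal on every line and decays exponentially.

Let $\zeta=\prod_j\zeta_\epsilon(U(s_j))$, where $\zeta_\epsilon$ is smooth with values in $[0,1]$, vanishes for $u_\wedge\le\epsilon$, equals $1$ for $u_\wedge\ge2\epsilon$, and satisfies $|\zeta_\epsilon'|\le C/u_\wedge$. Apply \eqref{ibp} to $\zeta\chi\,(V_k-\E V)$ and let $k\to\infty$. The $b_{s_j}$ are bounded on the support of $\zeta$, so dominated convergence gives
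\[
\E[S\zeta\chi\bar V]=\E[\zeta\chi\,\mathcal LV]+\E[\bar V\zeta\,\mathcal L\chi]+\E[\bar V\chi\,\mathcal L\zeta].
\]
Here $\mathcal L\chi=\chi'(U(t))v_t(U(t))$. By \eqref{hardy}, $\|\mathcal L\zeta\|_2\to0$ as $\epsilon\to0$. This proves \eqref{key}.

\textit{Step 4: the slope vanishes.} Insert \eqref{div} into \eqref{key} and use $\|\bar V\|_2\le\sqrt N$ from Lemma~\ref{lemV}. We get
\[
\Big|\sum_{j=1}^N\E[\chi(U(t))\,b_{s_j}'(W(s_j))]\Big|\le\sqrt N\,\|S\|_2\,(2\|\chi\|_\infty+\|\chi'\|_\infty).
\]
The right side does not depend on the locations. By \eqref{bprime}, the $j$th term on the left differs from $\Lambda(s_j)$ by at most $3\|S\|_2\|\chi'\|_\infty\|U(t)-U(s_j)\|_2$. Letting all $s_j\to t$ with $N$ fixed gives $N|\Lambda(t)|\le C\sqrt N$, where $C$ does not depend on $N$. Hence $\Lambda(t)=0$. Since $\chi$ was arbitrary, $b_t'=0$ almost everywhere, and $b_t$ equals a constant $A(t)$.

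\textit{Step 5: conclusion.} Now \eqref{pw} is exactly \eqref{sh} for products of functions $\varphi_j\circ F_{s_j}$, at arbitrary locations. On $D_s$, any function in $C_c^\infty(\mathbb R)$ and its derivative are bounded pointwise limits of functions $\varphi\circ F_s$ and their derivatives. Thus \eqref{sh} holds for products of functions in $C_c^\infty(\mathbb R)$. By density it holds for $G\in C_c^\infty(\mathbb R^N)$, and by truncation and mollification for all admissible $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
\textit{Step 1: reduction to a ridge projection.} Put $\Gn^b\zeta=n^{-1/2}\sum_ie_{ib}\zeta(X_i,U_i)$ and $\bm m=(m_{k,n})_{k\le K}$. Given the signs, each half-sample is an i.i.d.\ sample of size $n/2+\Ot(\sqrt n)$. Theorem~\ref{bahadur} and a union bound over $b$ give
\[
D_b(t)=\Gn^b\psi_{\tau,t}+\Ot(n^{-1/4}),\qquad M_b=\Gn^b\bm m+\Ot(n^{-1/4}).
\]
The coordinates $\zeta_1,\zeta_2$ of $\psi_{\tau,t}$ and $\bm m$ are bounded by $n^{o(1)}$. Given the data, the $\Gn^b\zeta_1$ are therefore sub-Gaussian and independent over $b$. By Bernstein's inequality,
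\[
\frac1B\sum_b\Gn^b\zeta_1\,\Gn^b\zeta_2=\Pn[\zeta_1\zeta_2]+\Ot(B^{-1/2})=\E[\zeta_1\zeta_2]+\Ot(B^{-1/2}+n^{-1/2}).
\]
The matrix inverted in $\hat\Gamma$ has eigenvalues at least $1/K=n^{-o(1)}$. So, for some $c'>0$,
\[
\hat\Gamma(t)=\E[\psi_{\tau,t}\bm m'](\E[\bm m\bm m']+\mathrm{Id}/K)^{-1}+\Ot(n^{-c'}).
\]
Define $Q_n\zeta=\E[\zeta\bm m'](\E[\bm m\bm m']+\mathrm{Id}/K)^{-1}\bm m$. Then, uniformly in $t\in\bm t$ and $b$,
\begin{align}
\sqrt n(\hat\beta^*-\beta)(\tau,t)&=\Gn(1-Q_n)\psi_{\tau,t}+o_p(1),\label{lin}\\
D_b(t)-\hat\Gamma(t)M_b&=\Gn^b(1-Q_n)\psi_{\tau,t}+o_p(1).\label{linb}
\end{align}

\textit{Step 2: the limit of $Q_n$.} The operator $Q_n$ is self-adjoint with $0\le Q_n\le1$, and it vanishes on $\mathcal M^\perp$. Its coefficient vector minimizes $\|\zeta-\gamma'\bm m\|_2^2+\|\gamma\|^2/K$ over $\gamma$. Comparing with the $k$th unit vector gives $\|(1-Q_n)m_{k,n}\|_2^2\le1/K$. By Lemma~\ref{lemM},
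\begin{align}\label{Qlim}
(1-Q_n)\zeta\to0\quad\text{in }L^2(P)\text{ for every }\zeta\in\mathcal M .
\end{align}
Hence $(1-Q_n)\psi_{\tau,s_n}\to\psi^*_{\tau,t}$ in $L^2(P)$ whenever $s_n\to t$. Interpolating \eqref{lin} proves (i), and with it the convergence of the finite-dimensional laws.

\textit{Step 3: equicontinuity.} Since $J(\tau,\cdot)^{-1}$ is continuous, it suffices to treat $\zeta_t=X\eta_{\tau,t}$ in place of $\psi_{\tau,t}$. For $t$ in an interval $I$,
\[
\one\{\max\nolimits_IU\le\tau\}\le\one\{U(t)\le\tau\}\le\one\{\min\nolimits_IU\le\tau\}.
\]
By (A5) the class $\{\zeta_t\}$ has polynomial bracketing numbers, so it is Donsker (van der Vaart, 1998, Theorem 19.5). Also $\|\zeta_t-\zeta_s\|_2\le C|t-s|^{\nu/2}$. Consequently
\[
\|Q_n(\zeta_t-\zeta_s)\|_2\le C|t-s|^{\nu/2},\qquad\|Q_n(\zeta_t-\zeta_s)\|_\infty\le n^{o(1)}|t-s|^{\nu/2}.
\]
For every $p>2$, Rosenthal's inequality yields $\E\|\Gn Q_n(\zeta_t-\zeta_s)\|^p\le C_p|t-s|^{p\nu/2}$. Taking $p\nu>2$, Kolmogorov's criterion shows that $\Gn Q_n\zeta_t$ is tight in $C(\mathcal T)^d$. Thus the process in \eqref{lin} is asymptotically equicontinuous, and (ii) follows.

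\textit{Step 4: proof of (iii).} The bounds leading to \eqref{lin} depend on the coefficient functions only through the constants in (A2). So \eqref{lin} holds with $\psi$ and $\bm m$ computed from $\beta_n$, at each level $\tau_r$, with the same operator $Q_n$. Regard these variables as functions of $(X,U)$. By dominated convergence, the new $m_{k,n}$ still converge to $m_k$, so \eqref{Qlim} remains valid. The interpolated influence functions converge to $\psi_{\tau_r,t}$. Hence we may take
\[
\zeta_n=(1-Q_n)\sum_r\bm c_r'\psi_{\tau_r,t}=(1-Q_n)\sum_r\bm c_r'\psi^*_{\tau_r,t}+o_{L^2}(1).
\]
The claim follows because $1-Q_n$ has norm at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{band}]
Step 3 of the last proof also applies to $\Gn^b$. The processes in \eqref{linb} for $b=1,2$ are uncorrelated, so they converge jointly to independent copies of $\mathbb G^*$. Let $F$ be the distribution function of $\sup_t|\bm c'\mathbb G^*(t)|$. It is continuous, as is the distribution function of the norm of any nonzero centered Gaussian element of a separable Banach space.

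Let $H_b=\max_{t\in\bm t}|\bm c'\Gn^b(1-Q_n)\psi_{\tau,t}|$. These variables are exchangeable, and $P(H_1\le z)\to F(z)$ and $P(H_1\le z,H_2\le z)\to F(z)^2$. Hence $B^{-1}\sum_b\one\{H_b\le z\}\to F(z)$ in mean square. By \eqref{linb} and the continuity of $F$, $F(\hat z_\alpha)\to1-\alpha$ in probability. By Theorem~\ref{weak}(ii) and \eqref{dense}, $F(\sqrt n\sup_t|\bm c'(\hat\beta^*-\beta)(\tau,t)|)$ is asymptotically uniform. The coverage statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{form}]
By Lemma~\ref{lemM}, $\psi_{\tau,t}=\dot\beta(\tau,t)\eta_{\tau,t}+J(\tau,t)^{-1}\bar X\eta_{\tau,t}$. The first term is orthogonal to $\mathcal H$ and the second lies in $\mathcal H$. Therefore
\begin{align}\label{dec}
\psi^*_{\tau,t}=\dot\beta(\tau,t)\eta_{\tau,t}+\Pi_{\mathcal S}\psi_{\tau,t}.
\end{align}
For centered $S\in L^2(P)$ put
\[
h_S(u,t)=\E[\psi_{u,t}S],\qquad w_S(u,t,x)=f(u,t,x)\,x'h_S(u,t).
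\]
Both are continuous in $(u,t)$. By \eqref{m},
\begin{align}\label{dual}
\E[Sm_{a,g}]=\E[S\bar a\bar g]-\sum_j\E\big[\bar a(X)\,\partial_jg(U)\,w_S(U(s_j),s_j,X)\big].
\end{align}

\textit{Step 1: description of $\mathcal S$.} Let $S\in\mathcal S$. Write $S_x=S(x,U)$ and $w_0(u,t)=\E\, w_S(u,t,X)$. The right side of \eqref{dual} vanishes for all $a$, and $\E[S\mid X]=\E[S\mid U]=0$. Hence, for almost every $x$,
\[
\E[S_xg(U)]=\sum_j\E\big[\partial_jg(U)\{w_S(U(s_j),s_j,x)-w_0(U(s_j),s_j)\}\big].
\]
One null set serves for all $g_k$, and by continuity for all $g\in\mathcal G$. Take $N=1$ and use the identity $\E[S_x\varphi(U(t))]=\int\varphi'(u)v^{S_x}(u,t)\,du$. This shows that $w_S(\cdot,\cdot,x)-w_0=v^{S_x}$. Thus $S_x$ is a pointwise score.

By Theorem~\ref{rigid}, $S_x$ is a shift score with direction
\[
A(t,x)=\E[S_xW(t)]=\E[S_xW^*(t)],
\]
and $\E A(t,X)=0$. Moreover
\[
x'h_S(u,t)=x'\dot\beta(u,t)\{A(t,x)I_t(u)+w_0(u,t)\}.
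\]
It follows that, for each $(u,t)$, there is a vector $\ell(u,t)$ with
\begin{align}\label{linear}
A(t,X)\,X'\dot\beta(u,t)=X'\ell(u,t)\qquad\text{a.s.}
\end{align}

For any $S\in\mathcal H$ whose sections $S_x$ are shift scores, conditioning on $X$ gives
\begin{align}\label{hS}
h_S(u,t)=I_t(u)J(u,t)^{-1}\E[XA(t,X)]=I_t(u)J(u,t)^{-1}\E[\bar XW^*(t)S].
\end{align}
If \eqref{linear} also holds, then $\E[XA(t,X)]=J(u,t)\ell(u,t)$. In that case $w_S(u,t,x)=I_t(u)A(t,x)=v^{S_x}(u,t)$, and \eqref{dual} vanishes. So $\mathcal S$ consists exactly of those $S\in\mathcal H$ whose sections are shift scores with directions satisfying \eqref{linear}.

Since \eqref{hS} holds for all $S\in\mathcal S$, we have $\Pi_{\mathcal S}\psi_{\tau,t}=I_t(\tau)J(\tau,t)^{-1}\Pi_{\mathcal S}\{\bar XW^*(t)\}$. With \eqref{dec}, this is \eqref{eif}.

\textit{Step 2: parts (i) and (ii).} A coordinate $\bar X_kW^*(t)$ lies in $\mathcal H$. Its sections are shift scores with direction $A(s,x)=(x_k-\E X_k)\,\E[W^*(t)W(s)]$, which is linear in $x=(1,z')'$. In the location-shift case $x'\dot\beta(u,s)=1/I_s(u)$ does not depend on $x$, so \eqref{linear} holds. In case (b) every function on $\mathcal X$ is linear, so \eqref{linear} holds again. This proves (i).

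In the location-shift case $J(\tau,t)=I_t(\tau)\E[XX']$, and the slope coordinates of $\dot\beta$ vanish. The slope coordinates of $\E[XX']^{-1}\bar X$ are $\Var(Z)^{-1}\bar Z$. This proves (ii).

\textit{Step 3: part (iii).} Let $S\in\mathcal S$. Choose $u_1,u_2$ such that the linear forms $L_r(x)=x'\dot\beta(u_r,t)$ are not proportional, and put $\ell_r(x)=x'\ell(u_r,t)$. By \eqref{linear}, $\ell_1L_2=\ell_2L_1$ on $\mathcal X$. By the condition on the support of $Z$, this is an identity of quadratic forms on $\mathbb R^d$. The irreducible polynomial $L_1$ does not divide $L_2$, so it divides $\ell_1$. Hence $A(t,X)=\ell_1(X)/L_1(X)$ is almost surely constant, and it is zero because its mean is zero. By \eqref{hS}, $\E[\psi_{\tau,t}S]=0$ for all $S\in\mathcal S$. Now use \eqref{dec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eff}]
\textit{Part (i).} Differentiability in quadratic mean implies
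\[
\E_\lambda\phi=\E\phi+\lambda\E[S\phi]+o(\lambda)
\]
uniformly over measurable $|\phi|\le1$. Fix a location $s$, and let $u$ range over a compact subset of $(0,1)$. The vector $\beta_\lambda(u,s)$ is a zero of the monotone map
\[
b\mapsto\E_\lambda[X(\one\{Y(s)\le X'b\}-u)]=\Psi(b)+\lambda\E[SX(\one\{Y(s)\le X'b\}-u)]+o(\lambda).
\]
The monotonicity argument in Step 1 of the proof of Theorem~\ref{bahadur} gives $\beta_\lambda-\beta=O(\lambda)$. Expanding then gives, uniformly in $u$,
\begin{align}\label{deriv}
\beta_\lambda(u,s)=\beta(u,s)+\lambda h_S(u,s)+o(\lambda).
\end{align}

Under $P_\lambda$ the rank is $U_\lambda(s)=\int_0^1\one\{X'\beta_\lambda(u,s)\le Y(s)\}\,du$, viewed as a function of $(X,Y)$. By \eqref{deriv} and the continuity of $h_S$, the argument for \eqref{rank} gives
\[
g(U_\lambda)=g(U)-\lambda\sum_j\partial_jg(U)\,w_S(U(s_j),s_j,X)+o(\lambda)
\]
uniformly in $(X,Y)$, where $U=U_0$. Since $P_\lambda\in\mathcal P$, we have $\Cov_\lambda(a(X),g(U_\lambda))=0$. Differentiating at $\lambda=0$ shows that the right side of \eqref{dual} vanishes. Thus $S\perp\mathcal M$, and $h_S(\tau,t)=\E[\psi^*_{\tau,t}S]$. Regularity follows from Theorem~\ref{weak}(i) and Le Cam's third lemma.

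\textit{Part (ii).} By the convolution theorem (van der Vaart, 1998, Theorem 25.20), it suffices to find a linear space of scores of paths whose closure contains the coordinates of $\psi^*_{\tau,t}$. Let $S_0$ be a bounded continuous function on $C(\mathcal T)$ with $\E S_0(W)=0$. Let $S_1\in\mathcal S$ in cases (a) and (b), and let $S_1=0$ in case (c). The sums $S_0(W)+S_1$ form a linear space. By Theorem~\ref{form}, its closure contains the coordinates of $\psi^*_{\tau,t}$. It remains to realize each sum as a score.

Let $A(s,x)$ be the direction of the section of $S_1$ at $x$. Put $R(w,s,x)=x'\beta(F_s(w),s)$. In case (a), extend this to all $w\in\mathbb R$ as $x'\theta(s)+x'\sigma(s)w$. In case (b) it is already defined on $\mathbb R$. For small $\lambda$, let $W_\lambda$ be independent of $X$ with law $(1+\lambda S_0)\mu_0$, and let $F_{\lambda,s}$ be its marginal distribution functions. Define
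\[
Y_\lambda(s)=R\big(W_\lambda(s)+\lambda A(s,X),\,s,\,X\big).
\]
The rank process of $Y_\lambda$ is $F_{\lambda,s}(W_\lambda(s))$, which is continuous and independent of $X$. Its conditional quantile function is $R(F_{\lambda,s}^{-1}(u)+\lambda A(s,x),s,x)$. This is linear in $x$ in each case:
\begin{itemize}
\item in case (a), because \eqref{linear} gives $A(s,x)\,x'\sigma(s)=x'\ell(s)$, where $\ell(s)=\E[XX']^{-1}\E[XX'\sigma(s)A(s,X)]$ is continuous;
\item in case (b), because all functions on $\mathcal X$ are linear;
\item in case (c), because $A=0$.
\end{itemize}
It is also continuous in $(u,s)$ and strictly increasing in $u$. So the law of $(X,Y_\lambda)$ belongs to $\mathcal P$.

Given $X=x$, the curve $Y_\lambda$ is a one-to-one function of $W_\lambda+\lambda A(\cdot,x)$, and this function does not depend on $\lambda$. The law of $W_\lambda+\lambda A(\cdot,x)$ is
\[
\{1+\lambda S_0(w-\lambda A(\cdot,x))\}\,\mu_\lambda(dw),
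\]
where $\mu_\lambda$ is the law of $W+\lambda A(\cdot,x)$. By Lemma~\ref{lemD} and the bounded continuity of $S_0$, this family is differentiable in quadratic mean with score $S_0+S_1(x,\cdot)$. Its squared Hellinger distance from $\mu_0$ is at most $C\lambda^2\{1+\|S_1(x,\cdot)\|_2^2\}$. Dominated convergence in $x$ shows that the joint law has score $S_0+S_1$.
\end{proof}

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lemM}]
Since $f(u,t,x)\,x'\dot\beta(u,t)=1$, we have $J\dot\beta=\E X$. Hence $\E[\psi_{u,s}\mid U]=\dot\beta(u,s)\eta_{u,s}$. Taking the conditional expectation of \eqref{m} given $U$ therefore cancels the factor $f\tilde X'$, and what remains vanishes because $\E\bar a=0$. Also $\E[\psi_{u,s}\mid X]=0$ and $\E\bar g=0$. So $m_{a,g}\in\mathcal H$.

The continuity of $\psi$ follows from the continuity of $J$ and of the paths of $U$, together with $P\{U(t)=u\}=0$. By dominated convergence, $m_{a,g}$ is continuous in the locations. It is also continuous in the factors, under $C^1$ convergence with derivatives supported in a common compact set. Finally, it is linear and bounded in $a$ for the $L^2$ norm of the law of $X$, and the trigonometric functions span a dense subspace for that norm. The remaining claims follow.
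\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemI}]
Almost everywhere, $I_t'(u)=(\log p_t)'(F_t^{-1}(u))$, which is nonincreasing. So $I_t$ is concave. A positive concave function on $(0,1)$ satisfies $-I_t(u)/(1-u)\le I_t'(u)\le I_t(u)/u$. In particular, the functions $\log I_s$ are equi-Lipschitz on compact sets.

As $s\to t$, we have $F_s^{-1}\to F_t^{-1}$ pointwise. Hence $\int_u^{u'}1/I_s\to\int_u^{u'}1/I_t\in(0,\infty)$ for $u<u'$. The functions $\log I_s$ are thus locally bounded as $s\to t$, and every Arzel\`a--Ascoli limit equals $\log I_t$. Derivatives of convergent concave functions converge almost everywhere.

A tight family of log-concave laws has uniformly bounded moments of every order (Borell, 1974). Path continuity therefore implies continuity in $L^2(P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemD}]
The direction $A(t)=\E[SW(t)]$ is continuous by Lemma~\ref{lemI}. Consider a finite-dimensional marginal $\bm W$, and let $\bm A$ be the corresponding vector of values of $A$. If $\bm c'\bm W$ is constant, then $\bm c'\bm A=0$. So after dropping redundant coordinates we may assume that $\bm W$ has a density $p$.

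By \eqref{sh}, the weak derivative of $p$ in the direction $\bm A$ is $-p\,\E[S\mid\bm W=\cdot\,]$. Integrate the derivative of $\sqrt{p+\delta}$ along lines, apply the Cauchy--Schwarz inequality, and let $\delta\to0$. This gives
\[
\int\big(\sqrt{p(w-\lambda\bm A)}-\sqrt{p(w)}\big)^2\,dw\le\lambda^2\|S\|_2^2/4 .
\]
By martingale convergence, the Hellinger distance between two laws on $C(\mathcal T)$ is the supremum of the distances between their finite-dimensional marginals. This proves the inequality in the lemma.

Write $\mu_\lambda=(1+\lambda r_\lambda)^2\mu_0+\sigma_\lambda$, where $1+\lambda r_\lambda\ge0$ and $\sigma_\lambda$ is singular with respect to $\mu_0$, with mass $|\sigma_\lambda|$. The inequality reads
\begin{align}\label{norm}
\|r_\lambda\|_2^2+|\sigma_\lambda|/\lambda^2\le\|S\|_2^2/4 .
\end{align}
For $G$ as in \eqref{sh}, we have $\lambda^{-1}\int G\,d(\mu_\lambda-\mu_0)=2\E[r_\lambda G]+O(\lambda)$, and the left side tends to $\E[SG]$. Such $G$ are dense in $L^2(\mu_0)$, so $r_\lambda\to S/2$ weakly. Together with \eqref{norm}, this forces $r_\lambda\to S/2$ in norm and $|\sigma_\lambda|=o(\lambda^2)$. That is differentiability in quadratic mean with score $S$.
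\end{proof}

\end{document}
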